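\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vol}{\operatorname{vol}}

\title{The Distributed Complexity of Exact Sparsest Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cut of minimum conductance is the worst bottleneck of a network, and the edges crossing it are the network's critical links. The known fast distributed algorithms only approximate this cut. To our knowledge, the best way to find it exactly has been to collect the whole graph at one node, which can take $\Theta(n^2)$ rounds in an $n$-node network.

We determine the round complexity of the exact problem in the CONGEST model, up to polylogarithmic factors. On simple undirected networks with edge weights in $\{1,\dots,W\}$, where $W\le n^{O(1)}$, it is $\tilde\Theta(\min\{n\sqrt W,\,n^2\})$. In particular, an unweighted network can find its sparsest cut exactly in $O(n\log^3 n)$ rounds, whatever its density and whatever the conductance and balance of the cut. The algorithm is deterministic. It uses the free local computation of the model once, when a single node solves a contracted instance of this NP-hard problem. All other local computation takes polynomial time.

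The matching lower bound holds for randomized algorithms on networks of diameter $O(\log n)$. We also show that prescribing the balance makes the problem much harder: exact minimum bisection needs $\tilde\Omega(n^2)$ rounds, even on unweighted networks of constant diameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

The conductance of a network controls how quickly random walks mix and how much congestion routing must incur. A cut of low conductance shows where the difficulty lies. A network that can locate such a cut knows which links to protect and where to add new ones.

Das Sarma, Molla and Pandurangan \cite{DMP} studied this task for networks with limited bandwidth. If an unweighted network has a cut of conductance $\phi$ and balance $b$, their algorithms find a cut of conductance $\tilde O(\sqrt\phi)$ in $\tilde O(\frac1b(\frac1\phi+n))$ rounds. Their benchmark is the trivial algorithm, which collects all $m$ edges at one node in $O(m)$ rounds and returns an optimal cut. Later work improved both the approximation and the running time (cf.\ Section~\ref{sec:related}), but all of it gives up optimality in order to beat the benchmark.

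In this paper we ask whether optimality has to be given up. The problem is NP-hard \cite{SS}. This does not settle the question, since the model charges only for communication. However, minimum vertex cover, chromatic number, minimum dominating set, Hamiltonian path, Steiner tree and weighted maximum cut all need $\tilde\Omega(n^2)$ rounds \cite{ACKP,BCD}, and one might expect the same of sparsest cut.

We show that it behaves differently: in an unweighted network, $\tilde O(n)$ rounds suffice for the exact answer. The reason is that the edges being cut are also the edges that carry the messages. Suppose a set $U$, holding at most half of the volume, has only $k$ outgoing edges, so that information leaves it slowly. Then $U$ has volume at most $k/\phi$. A sparsest cut gains too little from this volume to pay for more than $O(k)$ edges inside $U$. So the parts of the network that are hard to reach are those about which little needs to be known.

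Edge weights loosen this link, since a heavy edge carries no more messages than a light one. We determine by how much: weights up to $W$ cost a factor of $\sqrt W$, until the trivial bound is reached.

\subsection{Model and Definitions}\label{sec:model}

\subsubsection{Distributed Computing Model}

The network is a connected, simple, undirected graph $G=(V,E)$ with $n\geq 2$ nodes, $m$ edges and hop diameter $D$. Each edge has an integer weight $w(e)\in\{1,\dots,W\}$, where $W\le n^{O(1)}$. The network is \emph{unweighted} if $W=1$. A node initially knows $n$, its own identifier, the identifiers of its neighbors and the weights of its edges.

We work in the synchronous CONGEST model \cite{Peleg}. In one round, every edge carries one \emph{word} of $O(\log n)$ bits in each direction, regardless of its weight. Running time is the number of rounds, and local computation is free. We often use the fact that $N$ words can be sent up or broadcast down a tree in $O(n+N)$ rounds by pipelining. In particular, any $O(n)$ words can be made known to all nodes in $O(n)$ rounds. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n$.

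\subsubsection{Definitions}

For $S\subseteq V$, let $\bar S=V\setminus S$ and let $\partial S$ be the set of edges between $S$ and $\bar S$. For disjoint sets $A,B$, let $w(A,B)$ be the total weight of the edges between them. Functions on nodes or edges are extended to sets by summation. The volume $\vol(v)$ is the weighted degree of $v$.

\begin{definition}[{\bf Conductance and Sparsity}]\label{def:sparsity}
Let each node $v$ hold a positive integer mass $\mu(v)\le n^{O(1)}$, and let $F$ be one of the functions
\[
F(S)=\min\{\mu(S),\mu(\bar S)\},\qquad F(S)=\mu(S)\mu(\bar S)/\mu(V).
\]
The \emph{sparsity} of a cut $\emptyset\ne S\subsetneq V$ is $\phi(S)=w(\partial S)/F(S)$. Let $\phi=\min_S\phi(S)$. A cut attaining $\phi$ is a \emph{sparsest cut}. For $\mu=\vol$ and the first choice of $F$, the sparsity is called \emph{conductance}.
\end{definition}

Other choices of $\mu$ and $F$ give edge expansion, uniform sparsest cut and normalized cut.

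\begin{definition}[{\bf Critical Edge}]
An edge is \emph{critical} if it crosses at least one sparsest cut.
\end{definition}

\begin{definition}[{\bf Connectivity}]
For a subgraph $H$ of $G$, let $\lambda_H(u,v)$ be the least number of edges of $H$ whose removal separates $u$ from $v$, with $\lambda_H(v,v)=\infty$. Let $\lambda(G)=\min_{u,v}\lambda_G(u,v)$. These quantities ignore the weights.
\end{definition}

\subsection{Problem Statement and Our Results}\label{sec:results}

\subsubsection{Problem Statement}

We want to compute a sparsest cut exactly. At termination, every node must know its side of the cut. The value $\phi$ can then be computed in $O(D)$ further rounds.

\subsubsection{Our Results}

\begin{theorem}[cf.\ Section~\ref{sec:algo}]\label{thm:upper}
For each objective of Definition~\ref{def:sparsity}, the deterministic algorithm {\sc ExactCut} finds a sparsest cut, the value $\phi$ and all critical edges in
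\[
O\Big(n\log^3n+n\sqrt{W/\lambda(G)}\,\log^2n\Big)
\]
rounds. On unweighted networks this is $O(n\log^3 n)$ rounds. All local computation takes polynomial time, except for the last step, in which one node searches through the cuts of a contraction of $G$.
\end{theorem}

The algorithm relies on the following result. It lets a node $r$ hear from each other node at a rate given by that node's own connectivity to $r$.

\begin{theorem}[cf.\ Section~\ref{sec:trees}]\label{thm:gather}
For any node $r$, there is a deterministic preprocessing of $O(n\log^2n)$ rounds, with polynomial local computation, after which the following holds. Whenever each node $v\neq r$ has $N_v$ words, all of them can be delivered to $r$ in $O\big(n+\sum_{v\ne r}N_v/\lambda_G(v,r)\big)$ rounds.
\end{theorem}

We next show that, for conductance, the better of {\sc ExactCut} and the trivial algorithm is optimal as a function of $n$ and $W$, up to polylogarithmic factors.

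\begin{theorem}[cf.\ Section~\ref{sec:lower}]\label{thm:lower}
Let $1\le W\le n^{O(1)}$. Any algorithm that, with probability at least $2/3$, computes the exact conductance or a cut attaining it needs $\tilde\Omega(\min\{n\sqrt W,n^2\})$ rounds on some network with at most $n$ nodes, weights in $\{1,\dots,W\}$ and diameter $O(\log n)$.
\end{theorem}

The upper bound uses the freedom to move nodes across the cut. A \emph{minimum bisection}, which minimizes $|\partial S|$ subject to $|S|=|\bar S|$, does not have this freedom.

\begin{theorem}[cf.\ Section~\ref{sec:bisection}]\label{thm:bisection}
Any algorithm that finds an exact minimum bisection with probability at least $2/3$ needs $\Omega(n^2/\log^6n)$ rounds on some unweighted network with at most $n$ nodes and constant diameter.
\end{theorem}

\subsection{Outline of This Paper}

Section~\ref{sec:algo} develops the communication tools, shows how to confine the critical edges to a small set, and analyzes the resulting algorithm. Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:bisection} adapts it to bisection. Section~\ref{sec:conclusion} lists open problems.

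\subsection{Related Work}\label{sec:related}

Kuhn and Molla \cite{KM} improved the running time of \cite{DMP} to $\tilde O(D+\frac1{b\phi})$. Sparse cuts are also the main step in distributed expander decomposition \cite{CS}. In that line of work, the techniques of Chen, Meierhans, Probst Gutenberg and Saranurak \cite{CMPS} give a polylogarithmic approximation in $\mathrm{poly}(1/\phi,\log n)$ rounds. Maus and de Vos \cite{MV} compute a value between $\phi$ and $\sqrt{2.01\phi}$ in $O(\log^2n/\phi)$ rounds. They also point out that collecting a sparsifier \cite{KX} at one node gives a $(1+\epsilon)$-approximation in $\tilde O(n/\epsilon^2)$ rounds, using free local computation. This is the closest earlier upper bound that we know. It does not give a subquadratic exact algorithm, because distinguishing cuts of $k$ and $k+1$ edges requires $\epsilon<1/k$.

On the negative side, \cite{DMP} derives from \cite{DHK} a bound of $\tilde\Omega(\sqrt n+D)$ for any approximation, using edges of weight zero. Maus and de Vos \cite{MV} prove a bound of $\Omega(D)$ for unweighted networks. Our lower bounds use the usual reduction from set disjointness. They encode indices by a variant of the bit gadgets of \cite{ACKP}, and they use the description of minimum cuts as closed sets due to Picard and Queyranne \cite{PQ}. Abboud, Cohen-Addad and Klein \cite{ACK} used the balance of a cut to coordinate positions on parallel paths, in a sequential hardness result for planar graphs.

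Our upper bound also builds on several known ideas. Contracting dense parts of a graph while keeping its important cuts goes back to Kawarabayashi and Thorup \cite{KT}. Abboud, Krauthgamer and Trabelsi \cite{AKT} showed that $\tilde O(n\sqrt k)$ edges of a simple unweighted graph preserve all ``friendly'' cuts of size at most $k$. Our square root has the same origin. In a weighted graph, a few heavy edges can pull a node out of a dense part, so we replace their degree test by a minimum cut computation, in the spirit of expander trimming \cite{SW}. Theorem~\ref{thm:gather} combines a rooted form of sparse connectivity certificates \cite{NI} with a packing theorem of Bang-Jensen, Frank and Jackson \cite{BFJ}. The distributed spanning tree packings of \cite{CGK} give a rate proportional to $\lambda(G)$. That is not enough here, since even a dense network can have $\lambda(G)=1$.

\section{A Distributed Algorithm for Sparsest Cut}\label{sec:algo}

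The algorithm makes one node $r$ learn a set of edges that includes all critical edges. The other edges can then be contracted. The set may have $\Theta(n^2)$ edges, as it does in a clique. We will show, however, that among the edges whose ends have connectivity about $j$ to $r$, it is enough to learn $\tilde O(nj+n\sqrt{jW})$. By Theorem~\ref{thm:gather}, these can be collected at a rate of about $j$ per round. The choice of $r$ and of the edges is guided by a rough picture of all cuts, which we compute first.

We use four known results. Each comes with a deterministic polynomial-time sequential algorithm.

\begin{itemize}
\item \emph{Sparsifiers} \cite{BSS}. For $0<\eta<1$, every weighted $n$-node graph has a reweighted subgraph with $O(n/\eta^2)$ edges in which each cut has between $1$ and $1+\eta$ times its original weight.
\item \emph{Cut trees} \cite{GH}. Every weighted graph has a tree on the same nodes with the following property. Label each tree edge with the weight, in the graph, of the cut that it defines. Then the least label on the tree path from $u$ to $v$ is the weight of a minimum $u$--$v$ cut.
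\item \emph{Approximate sparsest cut} \cite{LR}. In a graph with edge weights and node masses, the sparsity of Definition~\ref{def:sparsity} can be minimized within a factor $O(\log n)$.
\item \emph{Packing arborescences} \cite{BFJ} (see also \cite{BHKP}). Replace each edge of an undirected graph $H$ by two opposite arcs. For every node $r$ and integer $j\geq1$, there are $j$ arc-disjoint arborescences rooted at $r$, not necessarily spanning, such that each node $v$ lies in at least $\min\{j,\lambda_H(v,r)\}$ of them.
\end{itemize}

\subsection{Estimating All Cuts}\label{sec:sparsifier}

The next lemma applies the merge-and-reduce method from graph streaming (see \cite{McG}) along a spanning tree.

\begin{lemma}\label{lem:sparsifier}
In $O(n\log^3n)$ rounds, all nodes can deterministically learn a graph on $V$ with weights $\hat w$ such that $w(\partial A)\le\hat w(\partial A)\le2w(\partial A)$ for all $A\subseteq V$.
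\end{lemma}

\begin{proof}
Let $\eta=1/(8\lceil\log_2n\rceil)$, and make a spanning tree known to all nodes. Initially every node is a \emph{holder}, and it holds its edges to neighbors with larger identifiers.

In one step, pair up all holders except at most one by edge-disjoint tree paths. Such a pairing is found bottom-up, by letting each subtree pass at most one unpaired holder to its parent. In each pair, one node sends its graph to the other and stops being a holder. The receiver sparsifies the union with parameter $\eta$ and rounds the weights up to multiples of $\eta/n^2$. Every cut that is crossed by an edge has weight at least $1$, so the step multiplies each cut by a factor in $[1,1+2\eta]$.

A held graph takes $O(n/\eta^2)$ words, so a step takes $O(n\log^2n)$ rounds. After $\lceil\log_2n\rceil$ steps one holder remains, and it broadcasts its graph. The accumulated factor is at most $e^{1/4}<2$.
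\end{proof}

\subsection{Collecting Information at One Node}\label{sec:trees}

Fix $r$ and write $\lambda(v)=\lambda_G(v,r)$. A \emph{$j$-packing} is a family of $j$ arc-disjoint arborescences in $G$, rooted at $r$, such that each $v$ lies in at least $\min\{j,\lambda(v)\}$ of them and knows its parent and children in each.

Given a $j$-packing, a node can divide its $N_v$ words evenly among its trees, and all trees can work at the same time. Hence all words reach $r$ in
\begin{equation}\label{eq:gather}
O\Big(n+\sum_{v\ne r}\frac{N_v}{\min\{j,\lambda(v)\}}\Big)
\end{equation}
rounds. The same bound holds for sending $N_v$ words from $r$ to each $v$.

We use a $j$-packing to teach $r$ enough of the network to compute a $2j$-packing. Call a spanning subgraph $H$ \emph{$j$-good} if every edge $uv$ of $G$ outside $H$ satisfies
\[
\lambda_H(u,v)\ge\min\{j,\ \lambda(u)+1,\ \lambda(v)+1\}.
\]

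\begin{lemma}\label{lem:good}
If $H$ is $j$-good, then $\lambda_H(x,r)\ge\min\{j,\lambda(x)\}$ for every node $x$.
\end{lemma}

\begin{proof}
Suppose $\lambda_H(x,r)<j$, and let $A$ be the side containing $x$ of a minimum $x$--$r$ cut in $H$. It is enough to show that no edge outside $H$ crosses $A$.

Suppose that such an edge $uv$ exists. Then $\lambda_H(u,v)\le|\partial_HA|<j$. Since $H$ is $j$-good, one of the ends, say $u$, has $\lambda(u)<\lambda_H(u,v)$. In particular $u\ne r$. Let $U$ be the side containing $u$ of a minimum $u$--$r$ cut in $G$. Then
\[
|\partial_HU|<\lambda_H(u,v)\le|\partial_HA|.
\]
It follows that $v\in U$ and $x\notin U$. So $A\setminus U$ separates $x$ from $r$, and $U\setminus A$ separates $u$ from $v$. By posimodularity of the cut function,
\[
|\partial_HA|+|\partial_HU|\ \ge\ |\partial_H(A\setminus U)|+|\partial_H(U\setminus A)|\ \ge\ |\partial_HA|+\lambda_H(u,v),
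\]
a contradiction.
\end{proof}

\begin{algorithm}[H]
\caption{\sc BuildTrees}\label{alg:trees}
\textbf{Input:} A node $r$.\\
\textbf{Output:} A $j$-packing with $j\ge n$.
\begin{algorithmic}[1]
\STATE Build a spanning tree $H$ rooted at $r$ and send it to $r$. Set $j=1$.
\WHILE{$j<n$}
\STATE Node $r$ broadcasts $T=\{v:\lambda_H(v,r)\ge j\}$.
\REPEAT
\STATE Node $r$ broadcasts the classes of the equivalence relation $\lambda_H(u,v)\ge2j$. An edge outside $H$ is \emph{open} if its ends lie in $T$ and in different classes.
\STATE Each node sends $8j$ of its open edges to $r$, or all of them if it has fewer, and informs their other ends. These edges join $H$.
\UNTIL{no edge was sent}
\STATE Node $r$ packs $2j$ arborescences in $H$ and sends every node its parents. Each node informs these parents. Set $j\leftarrow2j$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:merge}
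The inner loop of {\sc BuildTrees} ends after $O(\log n)$ iterations.
\end{lemma}

\begin{proof}
Call a class \emph{active} if it contains an end of an open edge. Suppose there are $a$ active classes before an iteration. Classes only merge, and no edge becomes open. So every new active class belongs to the family $\mathcal C$ of new classes that contain an old active class, and $|\mathcal C|\le a$.

At most $2j(|\mathcal C|-1)$ edges of the new $H$ join different members of $\mathcal C$. Indeed, any two members are separated by a cut with fewer than $2j$ edges. This cut splits no class, and we apply induction to the members on each side.

Let $a_1$ be the number of new active classes that contain exactly one old active class. In such a class some node still has an open edge, so it sent $8j$ edges. These lead to other old active classes, and hence to other members of $\mathcal C$. Therefore $8ja_1\le2\cdot2ja$, that is, $a_1\le a/2$. The number of new active classes is at most $a_1+(a-a_1)/2\le3a/4$.
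\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gather}]
We claim that each pass of the outer loop starts with a $j$-good $H$ and a $j$-packing. For $j=1$ the spanning tree provides both.

Assume the claim for $j$. By Lemma~\ref{lem:good}, $T=\{v:\lambda(v)\ge j\}$. So by \eqref{eq:gather}, each iteration of the inner loop takes $O(n)$ rounds. When the loop ends, every edge $uv$ outside $H$ with both ends in $T$ has $\lambda_H(u,v)\ge2j$. For an edge with an end outside $T$, the conditions for $j$-good and $2j$-good coincide. Thus $H$ is $2j$-good, and by Lemma~\ref{lem:good} the arborescences computed by $r$ form a $2j$-packing. A node $v$ lies in at most $\min\{2j,\lambda(v)\}$ of them, so the old packing delivers the lists of parents in $O(n)$ rounds. This proves the claim for $2j$.

By Lemma~\ref{lem:merge}, the total time is $O(n\log^2n)$. Since $\lambda(v)<n$ for $v\ne r$, the theorem follows from \eqref{eq:gather} for the final packing.
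\end{proof}

\subsection{Locating the Critical Edges}\label{sec:structure}

We use three properties of $F$, all immediate from Definition~\ref{def:sparsity}:
\begin{itemize}
\item $F(S)=F(\bar S)$, and $F(\emptyset)=0$.
\item $F(S\setminus A)\ge F(S)-\mu(A)$.
\item $F(U)\ge\mu(U)/2$ whenever $\mu(U)\le\mu(V)/2$.
\end{itemize}
The first lemma says that little can be saved by moving nodes across a sparsest cut.

\begin{lemma}\label{lem:stable}
Let $S$ be either side of a sparsest cut.
\begin{enumerate}
\item[(a)] Let $R\subseteq V$, $Z=S\cap R$ and $A\subseteq Z$. Then
\[
w(A,R\setminus Z)-w(A,Z\setminus A)\le w(A,\bar R)+\phi\,\mu(A).
\]
\item[(b)] Let $U\neq\emptyset$ satisfy $\mu(U)\le\mu(V)/2$ and $w(\partial U)\le k$. Then $\phi\le2k/\mu(U)$ and $w(\partial(S\cap U))\le4k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w(\partial(S\setminus A))\ge\phi F(S\setminus A)\ge w(\partial S)-\phi\mu(A)$, also when $A=S$. Equivalently,
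\[
w(A,\bar S)-w(A,S\setminus A)\le\phi\mu(A).
\]
Part (a) follows, since $w(A,\bar S)\ge w(A,R\setminus Z)$ and $w(A,S\setminus A)\le w(A,Z\setminus A)+w(A,\bar R)$.

For (b), $\phi\le w(\partial U)/F(U)\le2k/\mu(U)$. Part (a) with $R=U$ and $A=Z$ gives $w(S\cap U,U\setminus S)\le3k$. The other edges of $\partial(S\cap U)$ lie in $\partial U$.
\end{proof}

Now consider a set $R$ that every sparsest cut splits very unevenly, and a set $E'$ of edges inside $R$ whose weight is well spread at every node. The next lemma finds a light subset of $E'$ that contains all of its critical edges. To do so it needs only the degrees in $E'$, and not the edges themselves.

\begin{lemma}[{\bf Trimming}]\label{lem:trim}
Let $R\subseteq V$ be partitioned into groups, none of which is split by a sparsest cut. Call a subset of $R$ \emph{admissible} if it is a union of groups. Let $E'$ be a set of edges inside $R$. Write $w=w_0+w'$, where $w'$ is the restriction of $w$ to $E'$, and let $d'(v)$ be the weight of the edges of $E'$ at $v$. Suppose that an integer $s$ and a function $\tau$ on $R$ satisfy the following conditions.
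\begin{enumerate}
\item[(i)] Every sparsest cut has a side that contains at most $s$ nodes of $R$.
\item[(ii)] For every $v\in R$, any $s$ or fewer edges of $E'$ at $v$ have total weight at most $d'(v)/4$.
\item[(iii)] For every $v\in R$, $\tau(v)\ge w(\{v\},\bar R)+\phi\mu(v)$.
\end{enumerate}
Let $Y$ be a largest admissible set minimizing
\begin{equation}\label{eq:g}
g(A)=w_0(A,R\setminus A)+\tfrac12d'(A)-\tau(A).
\end{equation}
Then every critical edge of $E'$ has an end in $Y$, and $d'(Y)\le2\tau(R)$.
\end{lemma}

\begin{proof}
Since $g(Y)\le g(\emptyset)=0$, we have $d'(Y)\le2\tau(Y)\le2\tau(R)$.

Take a sparsest cut, and let $S$ be a side for which $Z=S\cap R$ has at most $s$ nodes. The set $Z$ is admissible. It suffices to prove $Z\subseteq Y$. Let $A=Z\setminus Y$. As $G$ is simple, (ii) shows that each $v\in A$ has $w'$-weight at most $d'(v)/4$ into $Z$, and hence at least $3d'(v)/4$ into $R\setminus Z$. Thus
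\[
\tfrac12d'(A)\le w'(A,R\setminus Z)-w'(A,Z\setminus A).
\]
Using this, and then Lemma~\ref{lem:stable}(a) and (iii), we get
\begin{align*}
g(Z)-g(Z\cap Y)&=w_0(A,R\setminus Z)-w_0(A,Z\setminus A)+\tfrac12d'(A)-\tau(A)\\
&\le w(A,R\setminus Z)-w(A,Z\setminus A)-\tau(A)\ \le\ 0.
\end{align*}
The function $g$ is a cut function plus a modular function, so it is submodular. Hence
\[
g(Z\cup Y)\le g(Y)+g(Z)-g(Z\cap Y)\le g(Y).
\]
Since $Y$ is a largest minimizer, $Z\subseteq Y$.
\end{proof}

The set $Y$ can be found by one minimum cut computation, after contracting the groups and expressing the modular part of $g$ by edges to a new source and sink.

\subsection{Description and Analysis of the Algorithm}\label{sec:description}

\paragraph{The root.}
Apply Lemma~\ref{lem:sparsifier} twice: to the weights $w$, obtaining $\hat w$, and to unit weights, obtaining a graph $G_1$. Let $\mathcal T$ be a cut tree of $G_1$. Let $r$ be a centroid of $\mathcal T$, so that each component of $\mathcal T-r$ has mass at most $\mu(V)/2$. Root $\mathcal T$ at $r$.

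\paragraph{Levels and blocks.}
For $v\ne r$, let $\kappa(v)$ be the least label on the tree path from $v$ to $r$. Then $\lambda(v)\le\kappa(v)\le2\lambda(v)$. The \emph{level} of $v$ is the power of two $j$ with $j\le\kappa(v)<2j$, and the level of $r$ is infinite. The level of an edge is the smaller of the levels of its ends.

A \emph{$j$-block} is the node set of a maximal subtree of $\mathcal T$ that hangs from an edge of label less than $2j$. The $j$-blocks partition the nodes of level at most $j$. For $i<j$, each $i$-block lies in a $j$-block. Every $j$-block $U$ satisfies
\begin{equation}\label{eq:block}
|\partial U|<2j,\qquad w(\partial U)\le k:=2jW,\qquad \mu(U)\le\mu(V)/2.
\end{equation}

\paragraph{Groups and regions.}
We process the levels in increasing order. When level $j$ is processed, each edge of that level is either \emph{reported} to $r$, with its weight, by an end of level $j$, or declared \emph{hidden}. The \emph{groups} are the connected components of the graph on $V$ formed by the edges hidden so far. A hidden edge of level $i$ will lie inside an $i$-block. So when level $j$ starts, each $j$-block is a union of groups.

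Let $s=\lceil\sqrt k\rceil$. The root divides each $j$-block into \emph{regions} as follows.

\begin{lemma}\label{lem:regions}
In polynomial time, the root can partition a $j$-block $U$ into regions that are unions of groups, such that:
\begin{enumerate}
\item[(a)] $\hat w(A,R\setminus A)\ge8s\min\{|A|,|R\setminus A|\}$ for every region $R$ and every union of groups $A\subseteq R$;
\item[(b)] $\sum_Rw(\partial R)\le2k+O(s|U|\log^2n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the single part $U$. For a part $R$, take the subgraph of the sparsifier induced by $R$, contract the groups, and give each group a mass equal to its number of nodes. Run the approximate sparsest cut algorithm, whose factor is $\gamma=O(\log n)$. If it finds a cut of sparsity below $8s\gamma$, split $R$ along this cut and recurse. Otherwise, or if $R$ is a single group, (a) holds for $R$.

Charge the weight of each split to the nodes on its smaller side. A node is charged at most $\log_2n$ times, each time at most $8s\gamma$. Therefore
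\[
\sum_Rw(\partial R)\le\sum_R\hat w(\partial R)\le\hat w(\partial U)+O(s|U|\log^2n),
\]
and $\hat w(\partial U)\le2k$ by \eqref{eq:block}.
\end{proof}

A \emph{weight class} consists of the edges with weight in $[2^i,2^{i+1})$ for one integer $i$. The complete procedure is Algorithm~\ref{alg:exact}.

\begin{algorithm}[H]
\caption{\sc ExactCut}\label{alg:exact}
\textbf{Input:} The network $G$ with weights $w$ and masses $\mu$.\\
\textbf{Output:} A sparsest cut, its sparsity and the critical edges.
\begin{algorithmic}[1]
\STATE Compute $\hat w$, $\mathcal T$ and $r$, and run {\sc BuildTrees} with root $r$.
\FOR{each finite level $j$ that occurs, in increasing order}
\STATE Node $r$ divides the $j$-blocks into regions and broadcasts them.
\STATE\label{st:between} Report every edge of level $j$ whose ends are not in a common region.
\STATE\label{st:peel} Let $E'$ consist of the other edges of level $j$. While some node has at least one but fewer than $8s$ edges of $E'$ in some weight class, remove these edges from $E'$. Then report all removed edges.
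\STATE Each node $v$, lying in region $R$ of block $U$, sends to $r$ the weight $d'(v)$ of its edges in $E'$ and the value $w(\{v\},\bar R)$. Node $r$ sets $\tau(v)=w(\{v\},\bar R)+2k\mu(v)/\mu(U)$.
\STATE For each region $R$, node $r$ computes a largest admissible minimizer $Y_R$ of \eqref{eq:g}. It broadcasts the union of these sets.
\STATE\label{st:trim} Report the edges of $E'$ with an end in this union, and hide the rest of $E'$.
\STATE Compute the new groups and send them to $r$.
\ENDFOR
\STATE Node $r$ examines all cuts that split no group and determines the sparsest ones. It broadcasts one of them, its sparsity, and the common refinement of all of them.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
The root has the information needed for each step, and no hidden edge is critical.
\end{lemma}

\begin{proof}
We use induction on the level. Consider a region $R$ of a $j$-block $U$, with the edges of $E'$ that lie in $R$ after Step~\ref{st:peel}. By induction, no sparsest cut splits a group.

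Every edge inside $R$ has level at most $j$. If it is not in $E'$, then it has been reported or it lies inside a group. So the root can evaluate \eqref{eq:g} on admissible sets.

It remains to check the conditions of Lemma~\ref{lem:trim}. For (i), let $S$ be a sparsest cut. By \eqref{eq:block} and Lemma~\ref{lem:stable}(b),
\[
\hat w(S\cap R,R\setminus S)\le\hat w(\partial(S\cap U))\le8k\le8s^2.
\]
Lemma~\ref{lem:regions}(a) now gives $\min\{|S\cap R|,|R\setminus S|\}\le s$.

For (ii), in each weight class a node has either no edges of $E'$ or at least $8s$ of them. Their weights differ by a factor of less than two, so any $s$ of them carry at most a quarter of their total weight. Summing over the classes gives (ii).

Condition (iii) holds because $\phi\le2k/\mu(U)$, by Lemma~\ref{lem:stable}(b). Hence Step~\ref{st:trim} reports every critical edge of $E'$.
\end{proof}

\subsection{Time Complexity Analysis}

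\begin{lemma}\label{lem:count}
The number of reported edges of level $j$ is $O(nj+n\sqrt{jW}\log^2n)$.
\end{lemma}

\begin{proof}
An edge of level $j$ that is not inside a $j$-block lies on the boundary of one. By \eqref{eq:block}, there are at most $2jn$ such edges. Since $s=O(\sqrt{jW})$, it suffices to show that $O(s|U|\log^2n)$ edges of level $j$ are reported inside each $j$-block $U$.

If $|U|\le s$, this holds because $G$ is simple. Otherwise $k\le s^2\le s|U|$, and Lemma~\ref{lem:regions}(b) gives
\[
\tau(U)=\sum_{R\subseteq U}w(\partial R)+2k=O(s|U|\log^2n).
\]
All weights are at least $1$. So Step~\ref{st:between} reports at most $\tau(U)$ edges inside $U$, and by Lemma~\ref{lem:trim}, Step~\ref{st:trim} reports at most $2\tau(U)$. In Step~\ref{st:peel}, each node removes fewer than $8s$ edges in each of $O(\log n)$ weight classes.
\end{proof}

\begin{lemma}\label{lem:time}
Processing level $j$ takes $O(n+n\sqrt{W/j}\,\log^2n)$ rounds.
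\end{lemma}

\begin{proof}
A node of level $j$ has $\lambda(v)\ge j/2$. By Theorem~\ref{thm:gather} and Lemma~\ref{lem:count}, the reports take the stated time.

The removals in Step~\ref{st:peel} run in parallel in all weight classes, since the classes share no edge. Until the process ends in a class, some node loses all its edges of that class in every round. So it ends within $O(n)$ rounds. The groups are found in $O(n)$ rounds by flooding the least identifier along hidden edges. Every other step sends $O(n)$ words over a spanning tree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first step takes $O(n\log^3n)$ rounds, by Lemma~\ref{lem:sparsifier} and Theorem~\ref{thm:gather}. The finite levels that occur are powers of two between $\lambda(G)/2$ and $2n$. Summing Lemma~\ref{lem:time} over them gives $O(n\log n+n\sqrt{W/\lambda(G)}\log^2n)$ rounds. The last broadcast has $O(n)$ words.

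At the end, the root knows every edge between different groups, and it can learn all masses in $O(n)$ rounds. It therefore knows the exact sparsity of each cut that splits no group. By Lemma~\ref{lem:correct}, these cuts include all sparsest cuts of $G$. An edge is critical exactly when its ends lie in different parts of the broadcast refinement. Apart from the final search, all local computation takes polynomial time.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In the set disjointness problem, Alice and Bob hold $x,y\in\{0,1\}^K$ and must decide whether $x$ and $y$ \emph{intersect}, that is, have a $1$ in a common position. Any randomized protocol with success probability $2/3$ exchanges $\Omega(K)$ bits \cite{KS}.

Each player will build a chain of $L$ layers. A layer has about $\sqrt W$ nodes and stores about $W$ input bits. The whole chain carries a flow of value about $W$, so a few heavy edges suffice to tie the two chains together. Each chain has many minimum cuts, and a pair of them will divide the volume exactly in half if and only if the inputs intersect.

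\subsection{The Chains}\label{sec:chain}

Fix $d\ge2$ and $L\ge1$. Let $\ell$ be the least even integer with $\binom{\ell}{\ell/2}\ge d$. Then $2\le\ell\le2d$, $\ell=O(\log d)$ and $2^\ell=O(d\ell)$. Fix distinct sets $C_1,\dots,C_d\subseteq\{0,\dots,\ell-1\}$ of size $\ell/2$.

The \emph{chain} of $x\in\{0,1\}^{L\times d\times d}$ is a directed acyclic graph with a positive integer flow on each arc. It has \emph{spine} vertices $z_0,\dots,z_L$. The source $z_0$ and the sink $z_L$ are its \emph{ends}. Each layer $t\in\{1,\dots,L\}$ has its own \emph{inner} vertices $a_i,b_j$ for $1\le i,j\le d$, and $\alpha_h,\beta_h$ for $0\le h<\ell$. Put $c_0=19d^2+\lceil\log_2L\rceil$. There are four kinds of arcs.

\begin{enumerate}
\item Within layer $t$, there are arcs $\alpha_h\to a_i$ for $h\in C_i$, arcs $b_j\to\beta_h$ for $h\in C_j$, and arcs $b_j\to a_i$ whenever $x_{tij}=0$. Each carries one unit.
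\item Each inner vertex $v$ of layer $t$ has arcs $z_{t-1}\to v$ and $v\to z_t$. Their flows make the inflow and the outflow of $v$ equal to $3d$. At most $2d$ arcs of the first kind meet $v$, so both flows lie in $[d,3d]$.
\item There is a \emph{shortcut} $z_t\to z_{t+2^i}$, carrying one unit, whenever $i\ge1$, $2^i$ divides $t$, and $t+2^i\le L$.
\item The arc $z_{t-1}\to z_t$ brings the total flow through or past layer $t$ to exactly $c_0$. The inner vertices account for at most $3d(2d+2\ell)\le18d^2$ units and the shortcuts for at most $\log_2L$. So this arc carries at least $d^2$.
\end{enumerate}

This is a flow of value $c_0$ from $z_0$ to $z_L$, and the amount passing through each vertex does not depend on $x$. If a set $A$ contains $z_0$ but not $z_L$, the total flow on the arcs crossing $A$ in either direction is
\begin{equation}\label{eq:closed}
c_0+2\cdot(\text{flow entering }A).
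\end{equation}
Call such a set \emph{closed} if no arc enters it.

For some $t\in\{1,\dots,L\}$, a closed set consists of $z_0,\dots,z_{t-1}$, all layers before $t$, and a part of layer $t$. We describe this part by
\[
I=\{i:a_i\in A\},\quad J=\{j:b_j\notin A\},\quad P=\{h:\alpha_h\in A\},\quad R=\{h:\beta_h\notin A\}.
\]
The tuple $(t,I,J,P,R)$ describes a closed set exactly when
\begin{equation}\label{eq:rules}
C_i\subseteq P\ \ (i\in I),\qquad C_j\subseteq R\ \ (j\in J),\qquad x_{tij}=1\ \ (i\in I,\ j\in J).
\end{equation}

Alice takes the chain of $x$. Bob takes the chain of $y$ with the layers in reverse order, so that his layer $t'$ stores the bits $y_{L+1-t',i,j}$.

We now give a mass $\nu(v)$ to every vertex other than the ends. For an integer $Q\ge4^\ell$, put
\[
Q_1=9dQ,\qquad Q_2=(\ell+1)Q_1,\qquad\Lambda=2(\ell+1)Q_2.
\]
With $\sigma=1$ for Alice and $\sigma=-1$ for Bob, let
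\[
\nu(a_i)=Q,\qquad\nu(b_j)=3Q,\qquad\nu(\alpha_h)=Q_1+\sigma2^h,\qquad\nu(\beta_h)=Q_2+\sigma2^{\ell+h}.
\]
The inner vertices of a layer have total mass at most $\Lambda/2$. For $0<t<L$, choose $\nu(z_t)$ so that layer $t$ and $z_t$ together have mass $\Lambda$. Every mass is at least $Q$. Let
\[
M_0=(L-1)\Lambda+\ell(Q_1+Q_2)+(6d-4)Q.
\]

\begin{lemma}\label{lem:digits}
There are closed sets, one in each chain, of total mass $M_0$ if and only if $x$ and $y$ intersect.
\end{lemma}

\begin{proof}
Write $\langle P\rangle=\sum_{h\in P}2^h$, and use primes for Bob's tuple. The total mass minus $M_0$ equals
\begin{equation}\label{eq:digits}
\begin{split}
&\Lambda(t+t'-L-1)-Q_2(|R|+|R'|-\ell)+Q_1(|P|+|P'|-\ell)\\
&\quad+Q\big[(|I|+|I'|-2)-3(|J|+|J'|-2)\big]-2^\ell(\langle R\rangle-\langle R'\rangle)+(\langle P\rangle-\langle P'\rangle).
\end{split}
\end{equation}
The square bracket has absolute value at most $8d-8$. So the sums of the last one, two, three, four and five terms are smaller in absolute value than $2^\ell$, $Q$, $Q_1$, $Q_2$ and $\Lambda$, respectively. Hence \eqref{eq:digits} is zero only if all six terms are zero.

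In that case $t'=L+1-t$, $P=P'$, $R=R'$ and $|P|=|R|=\ell/2$. By \eqref{eq:rules}, the sets $I$ and $I'$ can contain only an index $i$ with $C_i=P$. Likewise, $J$ and $J'$ can contain only an index $j$ with $C_j=R$. Both parentheses in the square bracket therefore lie in $\{-2,-1,0\}$, and the bracket vanishes only if both are zero. So $I=I'=\{i\}$ and $J=J'=\{j\}$, and \eqref{eq:rules} gives $x_{tij}=y_{tij}=1$.

Conversely, suppose $x_{tij}=y_{tij}=1$. Then the tuples $(t,\{i\},\{j\},C_i,C_j)$ and $(L+1-t,\{i\},\{j\},C_i,C_j)$ describe closed sets, and they make \eqref{eq:digits} zero.
\end{proof}

\subsection{The Network}

Given $W$, set $d=\max\{2,\lceil\sqrt W\rceil\}$, so that $W\le d^2\le4W$. Put
\[
c=2c_0,\qquad p=\lceil c/W\rceil+2,\qquad Q=p^2W+4^\ell,\qquad\rho=2L\Lambda/d,\qquad q=\lceil\sqrt{p\rho}\,\rceil.
\]
Note that $(p-1)W>c$ and $q\ge p$. The network $G_{x,y}$ is built in five steps.

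\begin{enumerate}
\item Replace each of the four ends by a clique on $q$ nodes, and each other vertex by a clique on $p$ nodes. All clique edges have weight $W$.
\item Replace each arc of flow $f$ by a matching between the two cliques, with $\lceil f/W\rceil\le p$ edges of total weight $f$.
\item Join the two source cliques by a matching of $p$ edges of weight $W$, and do the same for the two sink cliques. These $2p$ \emph{links} are the only edges between Alice's and Bob's nodes.
\item For each vertex $v$ other than the ends, attach leaves to its clique so that the clique and its leaves have volume exactly $2\nu(v)$. The volume before this step is even and at most $p^2W\le\nu(v)$, and a leaf edge of weight $\omega$ adds $2\omega$. So $\nu(v)/W+1$ leaves suffice.
\item Let $M\le2L\Lambda$ be the total mass. Attach leaves of total edge weight $|M-2M_0|$, as few as possible, to Alice's source clique if $M>2M_0$, and to her sink clique otherwise.
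\end{enumerate}

The network is simple, and its node set and links do not depend on the inputs. The shortcuts make its diameter $O(1+\log L)$.

A pair of closed sets defines a cut of $G_{x,y}$ in which every leaf stays with its clique. This cut has weight $c$. Before the last step, the source cliques have the same volume as the sink cliques. So after it, the cut divides the volume equally exactly when the closed sets have total mass $M_0$.

\begin{lemma}\label{lem:reduction}
The conductance of $G_{x,y}$ is at most $\theta:=2c/\vol(V)$ if and only if $x$ and $y$ intersect.
\end{lemma}

\begin{proof}
If the inputs intersect, Lemma~\ref{lem:digits} gives a cut of conductance $\theta$.

Conversely, let $\phi(S)\le\theta$. Then $w(\partial S)\le c<(p-1)W$. So $S$ splits no clique, the two source cliques are on the same side, and so are the two sink cliques. We regard each clique as a single vertex.

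Suppose first that all four ends are on one side, say $\bar S$. Consider the forest, rooted at the ends, that consists of the leaf edges, the arcs $z_{t-1}\to z_t$ for $t<L$, and the arcs from $z_{t-1}$ to the inner vertices of layer $t$. The volume below each forest edge is at most $\rho$ times its weight. Indeed, the ratio is $1$ for a leaf edge, at most $2L\Lambda/d^2$ for a spine arc, and at most $2\Lambda/d$ for an arc to an inner vertex. Every node of $S$ lies below a forest edge that crosses $S$. Hence $\vol(S)\le\rho\,w(\partial S)$, and $\phi(S)\ge1/\rho$. But $\vol(V)\ge4q(q-1)W\ge2q^2W$, so $\theta<p/q^2\le1/\rho$. This is a contradiction.

So we may assume that $S$ contains the sources and not the sinks. By \eqref{eq:closed}, each chain contributes at least $c_0$ to $w(\partial S)$. Hence $w(\partial S)=c$, the set $S$ is closed in both chains, and it cuts no leaf edge. Now $\phi(S)\le\theta$ forces $\vol(S)=\vol(V)/2$. The closed sets thus have total mass $M_0$, and the inputs intersect by Lemma~\ref{lem:digits}.
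\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $L,d\le n$ we have $p,\ell=O(\log n)$, $Q=O(W\log^2n)$ and $\Lambda=O(dW\log^4n)$. The number of nodes is
\[
O(Ldp+L\Lambda/W+q)\le CLd\log^4n
\]
for a constant $C$.

Suppose first that $Cd\log^4n\le n$, and take $L=\lfloor n/(Cd\log^4n)\rfloor$. The inputs then have $K=Ld^2=\Omega(n\sqrt W/\log^4n)$ bits. Take an algorithm that runs in $T$ rounds. After $O(\log n)$ more rounds, all nodes know $\vol(V)$ and the conductance, so by Lemma~\ref{lem:reduction} they know whether the inputs intersect. Alice and Bob can simulate their own nodes by exchanging the messages on the links, which takes $O(\log^2n)$ bits per round. Therefore $T=\Omega(n\sqrt W/\log^6n)$.

If $Cd\log^4n>n$, apply the same construction with the largest weight bound for which $Cd\log^4n\le n$ holds. This gives $T=\Omega(n^2/\log^{10}n)$.
\end{proof}

\section{Cuts of Prescribed Balance}\label{sec:bisection}

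In Section~\ref{sec:lower}, heavy links forced the cut to pass through both chains. For bisection, the balance constraint does this without any weights.

\begin{proof}[Proof of Theorem~\ref{thm:bisection}]
Use the chains of Section~\ref{sec:chain} with $L=1$, so that $c_0=19d^2$. In both chains use the masses
\[
\nu(a_i)=1,\qquad\nu(b_j)=3,\qquad\nu(\alpha_h)=Q_1=9d,\qquad\nu(\beta_h)=Q_2=9d(\ell+1).
\]
Let $M$ be the total mass, so that $100d\le M=O(d\ell^2)$. Let $M_0=\ell(Q_1+Q_2)+6d-4\le M$ and $N=100M$.

Each inner vertex $v$ becomes one node with $\nu(v)-1$ leaves. Alice's source and sink become cliques on $N+M-2M_0$ and $4N$ nodes. Bob's source and sink become cliques on $5N$ and $2N$ nodes. An arc of flow $f$ becomes $f$ distinct unweighted edges, using only $5d$ designated nodes in each clique. A clique node then has at most $11d$ neighbors outside its clique. Finally, link each of Alice's nodes $\alpha_h$ and $\beta_h$ to Bob's node of the same name. The network is simple, has constant diameter, and has $12N+2(M-M_0)$ nodes.

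We claim that there is a bisection with at most $2c_0$ edges if and only if the inputs intersect. If they intersect, the closed sets in the last paragraph of the proof of Lemma~\ref{lem:digits} have mass $M_0$ and cut no link. They give such a bisection.

Conversely, take a bisection with at most $2c_0=38d^2$ edges. Every clique has at least $99M$ nodes, so at most $d$ of them lie on its minority side. Assign the numbers $1,4,5,2$ to the four cliques in the order above. The size of a side differs by at most $2M+4d$ from $N$ times the sum of the numbers of the cliques whose majority it contains. It also differs from $6N$ by at most $M$. So that sum is $6$. Thus the majorities of the sources lie on one side and those of the sinks on the other.

Moving a minority node to the majority side of its clique strictly reduces the number of cut edges. After all such moves, at least $2c_0$ edges are still cut, by \eqref{eq:closed}. So there were no minority nodes, the source side is closed in both chains, and no leaf edge or link is cut. The links give $P=P'$ and $R=R'$. The balance says that the second, third and fourth terms of \eqref{eq:digits}, with $Q=1$, sum to zero. As in Lemma~\ref{lem:digits}, each of them is then zero, and the inputs intersect. This proves the claim.

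The inputs have $d^2$ bits, and only $2\ell$ edges join the players. We may take $d=\Theta(n/\log^2n)$. The simulation in the proof of Theorem~\ref{thm:lower} gives a bound of $\Omega(d^2/\log^2n)=\Omega(n^2/\log^6n)$ rounds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that, with free local computation, finding a cut of minimum conductance exactly takes $\tilde\Theta(\min\{n\sqrt W,n^2\})$ CONGEST rounds for polynomially bounded integer weights up to $W$. In unweighted networks the complexity is nearly linear, while that of minimum bisection is nearly quadratic.

Several questions remain. Our bounds differ by logarithmic factors, and we do not know whether $O(n)$ rounds suffice in unweighted networks. Theorem~\ref{thm:lower} uses the wide range of values that volumes can take. It leaves open whether the factor $\sqrt W$ is needed for edge expansion, where all masses are equal. Finally, our lower bounds concern exact solutions. It would be interesting to know whether an unweighted network of small diameter can approximate its conductance within a constant factor in $n^{1-\Omega(1)}$ rounds.

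\end{document}
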